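# The Price of Lazy Evaluation for Sensor Placement in Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burudgunte and Silva place flow sensors greedily and accelerate the search by lazy evaluation, although their objective is not submodular. We determine the worst-case cost of this shortcut on networks with $m$ edges, up to a factor $(\log\log m)^2$. We assume that flow is exactly conserved, that every edge is a candidate and a target, and that the regularizer tends to zero. For budgets $2\le k\le m/4$, the worst ratio between the squared error removed by plain greedy and by lazy greedy lies between $\Omega(m/k+(\log m/\log\log m)^2)$ and $O(m/k+\log^2 m)$. In particular, with sensors on 10% of the edges, lazy greedy can remove a vanishing fraction of the error while plain greedy removes 99%. The main step is a resistor network showing that the Rademacher–Menshov inequality is nearly sharp for electrical flows under edge deletions.

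## 1 Introduction

Flow conservation makes it possible to estimate all edge flows of a network from sensors on some of its edges [2]. Burudgunte and Silva [1] choose these edges one at a time, each time taking the sensor that most reduces the prediction error. To avoid testing every edge in every round, they store old benefits in a heap and recompute only the one on top.

For a submodular objective, this *lazy evaluation* returns the greedy solution [4, 5]. The flow objective is not submodular, and the justification in [1] is empirical. The danger is that an edge is examined at a moment when its flow happens to be predicted correctly. It then sinks in the heap and stays there, even if the prediction later moves far away.

Here we ask *how much accuracy lazy evaluation can lose*. We use the setting most favorable to the predictor: exact conservation, a fully known flow, all edges as candidates and targets, and vanishing regularization. In this setting, uniformly random placement removes at least a $k/m$ fraction of the error in expectation. We show that lazy greedy does not have even this guarantee at the 10% budget used in [1].

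Our contributions, all in the setting above, are the following.

- We construct networks where lazy greedy places sensors on almost a third of the edges and removes only an $O((\log\log m/\log m)^2)$ fraction of the error. Plain greedy removes almost all of it with far fewer sensors (Theorem 5.1).
- We show that these examples are nearly the worst possible, and find the price of lazy evaluation for all $2\le k\le m/4$ up to a factor $(\log\log m)^2$ (Corollary 5.2).
- We construct resistor networks whose energy never exceeds 1 as edges are deleted, yet whose edges have peak energies summing to $\Omega((\log N/\log\log N)^2)$, where $N$ is the network size (Theorem 4.1).

## 2 Related Work

**Sensor Placement for Flows.** The predictor is due to Jia et al. [2], who select sensors from the topology alone. Chin, Chrobak and Yan [3] analyze greedy algorithms for a different objective, the number of edges whose flow is determined exactly. The closest work is [1], which introduces the algorithm studied here. We know of no published worst-case analysis of it.

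**Greedy Selection without Submodularity.** Our objective is a case of subset selection in regression, where guarantees for plain greedy depend on the submodularity ratio [6, 7]. Ward and Feldman [10] give hard instances for plain greedy under matroid constraints. The accelerated methods of [8, 9] compute fresh benefits on a random sample, so stale values play no role in them. Variables that become useful only after another is selected are a familiar obstacle in regression [7], and Proposition 3.1 is a network version of that idea.

**Maximal Inequalities and Electrical Flows.** The maximal partial sum of an orthogonal series with $T$ terms has norm at most $O(\log T)$ times that of the sum, and this is sharp for general orthogonal systems [11, 12]. Our guarantee is a short application of this inequality. The classical extremal systems do not supply our lower bound, because graphs produce very special projections. For example, the entrywise absolute value of such a projection has polylogarithmic norm [13]. Our construction borrows recursive gluing from Laakso spaces [14] and separation of scales from the theory of composites [15].

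## 3 Problem Definition

### 3.1 Preliminaries

Let $G=(V,E)$ be a connected simple graph with $m$ oriented edges and incidence matrix $B$. The true flow $f\ne0$ is a *circulation*, meaning $Bf=0$. Given sensors $S\subseteq E$, the predictor minimizes $\|Bg\|^2+\lambda^2\|g\|^2$ subject to $g=f$ on $S$. As $\lambda\to0$, the minimizer tends to $\phi(S)$, the circulation of least norm that agrees with $f$ on $S$. The error removed by $S$ is
$$F(S)=\|f\|^2-\|f-\phi(S)\|^2 .$$

If $\Pi$ is the orthogonal projection onto circulations, then $\phi(S)$ is the orthogonal projection of $f$ onto the span of $\{\Pi\mathbf 1_e:e\in S\}$. Hence, for $S\subseteq S'$,
$$F(S)=\|\phi(S)\|^2,\qquad \|\phi(S')-\phi(S)\|^2=F(S')-F(S).\tag{3.1}$$
Outside $S$, the prediction is the electrical flow in $G-S$ that carries the measured currents back.

The *benefit* of $e\notin S$ is $b_S(e)=F(S\cup\{e\})-F(S)$. It equals the least energy of a circulation that is zero on $S$ and equals $f_e-\phi(S)_e$ on $e$. Thus
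$$b_S(e)=(f_e-\phi(S)_e)^2\,(1+R_S(e)),\tag{3.2}$$
where $R_S(e)$ is the effective resistance between the ends of $e$ in $G-S-e$. For a bridge of $G-S$, both the residual and the benefit are zero.

### 3.2 Greedy and Lazy Placement

*Plain greedy* adds an edge of largest benefit $k$ times. *Lazy greedy* starts with $S=\emptyset$ and $\mathrm{key}(e)=b_\emptyset(e)$, and repeats the following until $|S|=k$.

1. Take an edge $e\notin S$ of largest key.
2. If its key was computed for the current $S$, add $e$ to $S$. Otherwise set $\mathrm{key}(e)=b_S(e)$.

Our results hold for every way of breaking ties. On a fixed instance the benefits converge as $\lambda\to0$, so any run with sufficiently small $\lambda>0$ is also a valid run of the limiting algorithm.

**Definition 1 (Price of Lazy Evaluation).** $\rho(m,k)$ is the supremum of $F(S_{\rm greedy})/F(S_{\rm lazy})$ over all instances with $m$ edges and all runs with budget $k$.

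Since $F(S)\ge\sum_{e\in S}f_e^2$, the Max Flow baseline of [1] removes at least a $k/m$ fraction of the error, and so does random placement in expectation. Plain greedy does too: by (3.2), its step $t+1$ removes at least a $1/(m-t)$ fraction of what remains.

### 3.3 Submodularity

For small budgets, a single failure of diminishing returns already gives a large price. A *decoy* of value $\theta$ is a triangle that meets the rest of the graph in one vertex and carries a circulation of energy $\theta$. Its edges have benefit $\theta$ until one of them is selected, and benefit 0 afterwards.

**Proposition 3.1.** *If $m\ge32$ and $2\le k\le m/4$, then $\rho(m,k)\ge m/(36k)$.*

*Proof.* Connect $n=\lfloor(m-3k)/4\rfloor\ge2$ stages in series. Each stage consists of two parallel two-edge paths with flow 1. Close this chain with an edge $e_0$ of flow 2 and, parallel to $e_0$, a two-edge path of flow 0. Add $k-1$ decoys of value 6, and pad to $m$ edges with pendant edges of flow 0.

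By (3.2), the key of $e_0$ lies in $[8,12]$, the chain has keys at most 4, and the zero path has keys 0. Lazy greedy takes $e_0$ and the decoys, removing at most $12+6(k-1)\le9k$. Plain greedy also starts with $e_0$. A second sensor on the zero path would then recover the whole ring, so plain greedy removes at least $4n+4\ge m/4$. ∎

### 3.4 A Guarantee for Lazy Greedy

**Lemma 3.2 (Rademacher–Menshov [11, 12]).** *Suppose that vectors $x^0,\dots,x^T$ satisfy $\|x^t-x^{t'}\|^2\le\alpha_t-\alpha_{t'}$ for all $t'<t$. Then*
$$\sum_e\max_t\,(x^t_e-x^0_e)^2\le(1+\log_2T)^2(\alpha_T-\alpha_0).$$

*Proof.* Each $[0,t]$ is a union of dyadic intervals, at most one of each length. For a fixed length, the squared norms of all the increments sum to at most $\alpha_T-\alpha_0$. Apply the triangle inequality over the lengths. ∎

**Theorem 3.3.** *For every circulation $f$ and every $1\le k\le m$,*
$$F(S_{\rm lazy})\ge\frac{\|f\|^2}{\big(\sqrt{m/k}+1+\log_2k\big)^2}.$$

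*Proof.* Let $S_0\subset\dots\subset S_k$ be the successive sets and let $F=F(S_k)$. Some edge is added with benefit at most $F/k$, and at that moment all remaining keys are at most $F/k$. Each key is a benefit at an earlier set, and measured edges have residual zero. By (3.2), every edge $e$ therefore has a time $t$ with $|f_e-\phi(S_t)_e|\le\sqrt{F/k}$. So $|f_e|\le\sqrt{F/k}+\max_t|\phi(S_t)_e|$. Now (3.1) and Lemma 3.2 give $\|f\|\le\sqrt{mF/k}+(1+\log_2k)\sqrt F$. ∎

## 4 Methods

We now show that the logarithm in Lemma 3.2 is nearly attained by electrical flows. Throughout, $L$ is a large integer, implied constants are absolute, and $o(\cdot)$ refers to $L\to\infty$.

### 4.1 Switched Networks

For a potential $U$, write $\nabla_eU$ for its value at the head of $e$ minus its value at the tail. With conductance $c_e$, the associated current is $c_e\nabla_eU$. A flow $z$ has energy $\sum_e z_e^2/c_e$.

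**Definition 2 (Switched Network).** A *switched network* is a connected loopless multigraph with two terminals, whose conductances are positive multiples of $1/M$ for an integer $M\ge2$. Its edges are *static edges* and *switches* $e_1,\dots,e_n$. Each switch has conductance $1/M$ and is parallel to a static edge. We write $U^j$ for the harmonic potential after deleting $e_1,\dots,e_j$. The terminal voltage is the same for all $j$, and is chosen so that $U^0$ has energy 1.

**Theorem 4.1.** *There is a switched network with effective conductance at most 1 between its terminals, in which $M$, the number of edges and all conductances are at most $L^{O(L)}$, with the following property. For some circulation $z$ on the static edges and some set $W$ of static edges:*

1. $\sum_{e\in W}z_e^2/c_e=\Omega(L^2)$ *and* $\sum_{e\notin W}z_e^2/c_e\le1$;
2. *every $e\in W$ has $z_e\ge L^{-O(L)}$ and an index $j(e)$ with $c_e\nabla_eU^{j(e)}\ge2z_e$.*

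In particular, the sum of $c_e\max_j(\nabla_eU^j)^2$ over static edges is $\Omega(L^2)$. In any switched network this sum is at most $(2+\log_2n)^2$. Indeed, Lemma 3.2 applies because the energy of $U^j-U^{j'}$ on static edges is at most the drop in energy between the two times.

The idea of the construction is as follows. A front moves along a strip and halves its horizontal conductivity. The displaced current escapes through the sides, which creates a vertical field. We shape the front so that this field has positive mean with respect to the energy being released. We then build the front out of small copies of the strip, giving each copy vertical conductance in proportion to the energy it releases. After $L$ rounds, a typical vertical edge has a moment when $L$ nested fronts pass over it together, and their fields add up.

### 4.2 A Travelling Front

For $r=1,2$ let $p_r(s)=r/(\pi(r^2+s^2))$, and let $\psi(y)=(y-y^3)/6$. On $\mathbb R\times[0,1]$ define
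$$u=p_1(s)\psi(1-y)+p_2(s)\psi(y),\qquad g=-u_{yy}=(1-y)p_1+yp_2,$$
$$J=1+\int_{-\infty}^sg,\qquad \sigma=\frac{J}{1+u_s},\qquad w=(1+u_s)^2\sigma_s .$$
The function $u$ vanishes for $y\in\{0,1\}$. It and its derivatives of order at most two are $O((1+s^2)^{-1})$. Moreover
$$\partial_s\big(\sigma(1+u_s)\big)+u_{yy}=0,\tag{4.1}$$
so $s+u$ is harmonic for horizontal conductivity $\sigma$ and vertical conductivity 1.

**Lemma 4.2.** *We have $|u_s|\le1/25$. The function $\sigma$ has bounded gradient and increases in $s$ from 1 to 2, with $\sigma_s=\Theta((1+s^2)^{-1})$. Finally,*
$$\int w\,ds=1\ \text{ for every }y,\qquad \iint u_y\,w\,ds\,dy=\delta:=\frac1{96\pi}.$$

*Proof.* Since $|p_r'|\le1/\pi$ and $\psi(y)+\psi(1-y)\le1/8$, we get $|u_s|\le1/(8\pi)$. Since $p_r''\le\frac32p_r$ and $\psi(y)\le y/6$, we get $u_{ss}\le g/4$. As $1\le J\le2$,
$$w=(1+u_s)g-Ju_{ss}\ge0.46\,g .$$
Together with the decay of $u$, this gives the claims on $\sigma$.

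As functions of $s$, the terms $g,u_y,u_{ss}$ are even, while $u_s$ and $J-\frac32$ are odd. Therefore $\int w\,ds=\int g\,ds=1$, and
$$\iint u_yw=\iint u_yg-\tfrac32\iint u_yu_{ss}.$$
The last integral equals $-\iint u_{ys}u_s=0$, because $u_s$ vanishes at $y=0,1$. We have $u_y(s,0)=p_1/3+p_2/6$ and $u_y(s,1)=-p_1/6-p_2/3$, and $\int p_r^2=1/(2\pi r)$. Hence
$$\iint u_yg=\frac12\int\big(u_y(s,0)^2-u_y(s,1)^2\big)\,ds=\frac1{24}\int(p_1^2-p_2^2)=\frac1{96\pi}.\qquad∎$$

### 4.3 Recursive Construction

Let $q$ be the power of two with $L^6\le q<2L^6$. Put $\nu=3q^6$ and $\tau_i=i/q^4$.

**Pages and tiles.** A *page* is a copy of a rectangle in the $(x_1,x_2)$-plane, with horizontal and vertical conductivities $c_1,c_2$. The *base page* is $\Lambda=[0,q^2]\times[0,1]$ with $c_1=c_2=1$. Its top and bottom are identified, and its left and right sides are contracted to the two terminals.

Every other page is the *own page* of a *tile*. A tile $Q$ has a rectangle of height $h$ and area $|Q|$, an address, a weight $\mu$, and a smooth *ambient potential* $A$ on its rectangle. Its *mass* is $\mu|Q|$. Let $\xi$ be the value of $\partial_1A$ at the center. With $x^0$ the lower left corner, the local coordinates
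$$s=\xi(x_1-x_1^0)/h,\qquad y=(x_2-x_2^0)/h$$
range over a rectangle $[0,\ell]\times[0,1]$.

At depth 1 there are $\nu$ tiles over $\Lambda$, with addresses $0,\dots,\nu-1$, weight $1/\nu$ and $A=x_1$. Each is glued to the base page along its boundary.

Let $Q$ have depth at most $L$. Divide its rectangle into congruent *cells*, using $q^6$ rows and a power-of-two number of columns of $s$-width in $[q^{-4},2q^{-4})$. For a cell $K$ with center $(s_K,y_K)$, put $\sigma_i(K)=\sigma(s_K-\tau_i,y_K)$. Fix a smooth cutoff $\chi$, with first two derivatives $O(1)$, that is 0 at $s=0,\ell$ and 1 on $[1,\ell-1]$. Put
$$\tilde u^\tau(s,y)=\chi(s)\,u(s-\tau,y).$$

For every cell $K\subseteq[1,\ell-1]\times[0,1]$ and every $0\le i<\nu$, create a *child* over $K$ and glue it to the own page of $Q$ along $\partial K$. Its address is that of $Q$ followed by $i$, and its data are
$$A'=A+h\tilde u^{\tau_i},\qquad \frac{\mu'}{\xi'^2}=\Big(1-\frac1q\Big)\big(\sigma_i(K)-\sigma_{i+1}(K)\big)\frac{\mu}{\xi^2}.$$
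Tiles of depth $L+1$ are *leaves* and consist of one cell. The *pages of $Q$* are the own pages of $Q$ and of its descendants.

By induction, every tile satisfies
$$0.9q^2\le\ell\le2.2q^2,\qquad \partial_1A/\xi\ \text{ is }O(q^{-6})\text{-Lipschitz in }(s,y).\tag{4.2}$$
Indeed, (4.2) gives $\partial_1A/\xi=1+O(q^{-4})$, so
$$\xi'/\xi=1+u_s(s_K-\tau_i,y_K)+O(q^{-4})\in[0.9,1.1].$$
The function $\partial_1A'/\xi$ has an absolute Lipschitz constant, and the child's coordinates magnify distances by at least $0.9q^6$. This proves (4.2) for the child. It also shows that
$$\frac{\mu'}\mu=\Big(1-\frac1q\Big)\big(1+O(q^{-4})\big)\int_{\tau_i}^{\tau_{i+1}}w(s_K-\tau,y_K)\,d\tau,\tag{4.3}$$
which lies between $\Omega(q^{-8})$ and $O(q^{-4})$.

**Time.** Times are the words $t\in\{0,\dots,\nu-1\}^{L+1}$ in lexicographic order. Their number is $T=q^{O(L)}$. A tile of depth $j$ is *spent*, *active* or *fresh* according as its address is less than, equal to or greater than the first $j$ digits of $t$. An active non-leaf is *at step* $i$, where $i$ is digit $j+1$ of $t$.

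On a cell $K$, let $\sigma_Q=1$ if $Q$ is spent, $\sigma_Q=\sigma_i(K)$ if $Q$ is at step $i$, and $\sigma_Q=2$ otherwise. On $K$, the own page of $Q$ has
$$c_1=\sigma_Q\frac\mu{\xi^2}-\sum\sigma'\frac{\mu'}{\xi'^2},\qquad c_2=\mu-\sum\mu' .$$
The sums run over the children over $K$, with $\sigma'=1$ for spent children and $\sigma'=2$ for the others.

We check that $c_1$ is positive and never increases. On a cell with children, put $d=(1-1/q)(\sigma_0-\sigma_\nu)$. When $Q$ is fresh, at step $i$, and spent, $c_1\xi^2/\mu$ takes the respective values
$$2-2d\ \ \ge\ \ \sigma_i/q+(1-1/q)\sigma_0-2d\ \ \ge\ \ 1-d .$$
The middle value decreases with $i$. On a cell without children the values are $2,\sigma_i,1$. With (4.3) and Lemma 4.2, we obtain at all times
$$c_1\ge\frac{\mu}{q\xi^2},\qquad c_2\ge\frac\mu{2q}.\tag{4.4}$$
Each $c_1$ falls by a factor of at most 2 in total, and $c_2$ never changes.

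Suppose that every child of $Q$ is fresh or spent. Over each point of $Q$, the conductivities of the pages of $Q$ then sum to $\sigma_Q\mu/\xi^2$ and $\mu$. Furthermore, let $v$ be continuous on the glued pages and piecewise smooth, and let $v_Q$ be its restriction to the own page of $Q$. For each cell $K$,
$$\sum_{\text{pages of }Q}\int_Kc_1\partial_1v=\sigma_Q\frac\mu{\xi^2}\int_K\partial_1v_Q,\qquad \sum_{\text{pages of }Q}\int_Kc_2\partial_2v=\mu\int_K\partial_2v_Q.\tag{4.5}$$
This follows by induction from the leaves, since the integral of a gradient over $K$ depends only on the values on $\partial K$.

**The resistor network.** Choose a grid of mesh $\zeta=q^{-CL}$, where $C$ is a large integer constant. Every cell is then a union of grid squares. Each square of each page contributes resistors of conductance $c_1/2$ on its horizontal sides and $c_2/2$ on its vertical sides. Split the squares into triangles and extend vertex functions linearly. The energy form of the network at time $t$ is then exactly
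$$\mathcal E^t(v,v')=\sum_{\text{pages}}\int c_1\,\partial_1v\,\partial_1v'+c_2\,\partial_2v\,\partial_2v'.$$

Let $Y^t$ be the harmonic potential with terminal values $0$ and $q^2$. Our approximation $\tilde Y^t$ starts from $x_1$. For each active non-leaf $Q$, at step $i$, we add $h\tilde u^{\tau_i}$ on the pages of $Q$. The result is continuous because this term vanishes on $\partial Q$. On an active leaf, $\tilde Y^t$ equals the ambient potential.

### 4.4 Accuracy of the Approximation

In this subsection $c_e$ and $\|v\|^2$ denote the conductances and the energy when all tiles are spent.

**Lemma 4.3.** $\ \sum_ec_e\max_t\big(\nabla_e(Y^t-\tilde Y^t)\big)^2=o(q^2)$.

*Proof.* *Step 1: stability.* A *test function* is a vertex function that vanishes at the terminals. We give linear functionals on test functions the norm dual to $\|\cdot\|$. For a sequence $\mathcal L=(\mathcal L^t)$ of functionals, let the test function $v^t$ solve $\mathcal E^t(v^t,\cdot)=\mathcal L^t$, and define the seminorm
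$$N(\mathcal L)^2=\sum_ec_e\max_t(\nabla_ev^t)^2 .$$
If the sequence is constant, then $\|v^t\|^2\le\mathcal L(v^t)\le\|\mathcal L\|^2$. Since conductances only decrease, for $t'<t$ we also have
$$\|v^t-v^{t'}\|^2\le\mathcal E^t(v^t-v^{t'},v^t-v^{t'})\le\mathcal L(v^t)-\mathcal L(v^{t'}).$$
Lemma 3.2 gives $N(\mathcal L)=O(\log T)\|\mathcal L\|$.

For a general sequence and a time interval $I$, let $\operatorname{var}_I\mathcal L$ be the norm of the first functional in $I$ plus the norms of all consecutive differences within $I$. On $I$, the sequence is a sum of constants restricted to suffixes of $I$. So for any partition of time into intervals,
$$N(\mathcal L)^2\le O(\log^2T)\sum_I(\operatorname{var}_I\mathcal L)^2.\tag{4.6}$$

*Step 2: splitting by depth.* We apply this to $\mathcal L^t(v)=\mathcal E^t(\tilde Y^t,v)$. Define $\mathcal L^{t,j}$ in the same way, but with the active tiles of depth $j$ and their descendants reset to fresh, and with their terms omitted from $\tilde Y^t$. Then $\mathcal L^{t,L+1}=\mathcal L^t$. By (4.5), $\mathcal L^{t,1}(v)$ is a multiple of $\int_\Lambda\partial_1v=0$.

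The difference $\mathcal L^{t,j+1}-\mathcal L^{t,j}$ is a sum over the active tiles $Q$ of depth $j$. If $Q$ is at step $i$, its term is
$$\Delta_{Q,i}(v)=\sum_{\text{pages of }Q}\int\xi\Big[c_1^{\,i}(a+\tilde u_s^{\tau_i})-c_1^{\rm fresh}a\Big]\partial_1v+c_2\,\tilde u_y^{\tau_i}\,\partial_2v .$$
Here $a=\partial_1A/\xi$, and $c_1^{\,i}$ refers to step $i$ with the active children reset to fresh.

Write $D=(\xi^{-1}\partial_1,\partial_2)$, and let $\|v\|_Q$ be the norm of $v$ on the pages of $Q$. By (4.4),
$$\mu\int_Q|Dv_Q|^2\le2q\,\|v\|_Q^2.\tag{4.7}$$
In $\Delta_{Q,i}$, replace $a$ by 1 and freeze the derivatives of $\tilde u$ at the cell centers. Apply (4.5), and then unfreeze these derivatives and $\sigma$. Each replacement changes a coefficient by $O(q^{-4})$. Cauchy–Schwarz and (4.7) give
$$\Delta_{Q,i}(v)=\mu\int_Q(\Gamma_0^{\tau_i}+\Gamma_1^{\tau_i})\cdot Dv_Q+O\big(q^{-7/2}\sqrt{\mu|Q|}\,\|v\|_Q\big),\tag{4.8}$$
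where, with $u$, $J$ and $\sigma$ evaluated at $(s-\tau,y)$,
$$\Gamma_0^\tau=(J-2,\ u_y),\qquad \Gamma_1^\tau=\big(\sigma\,\partial_s[(\chi-1)u],\ (\chi-1)u_y\big).$$

*Step 3: the three terms.* Fix an address of length $j\le L$, and let $\mathfrak m$ be the total mass of its tiles. These tiles have disjoint sets of pages, and they are glued to cells with disjoint interiors in the parent pages. Hence their contributions combine by Cauchy–Schwarz. Divide their active period into $3q^2$ *blocks*, given by $\tau_i\in[r,r+1)$ for integers $r$. We show that each term of (4.8), summed over these tiles, contributes $O(\mathfrak m/q)$ to the sum in (4.6).

- For the remainder, use each step as an interval. The remainder is constant during a step and has squared norm $O(q^{-7}\mathfrak m)$. There are $3q^6$ steps.

- The field $\Gamma_0^\tau$ is divergence-free by (4.1). We may therefore replace $v_Q$ by the function $v_P$ on the page to which $Q$ is glued, which has the same boundary values. By (4.3) and (4.4), or by $\mu=1/\nu$ at depth 1, $\mu\int_Q|Dv_P|^2$ is $O(q^{-3})$ times the energy of $v$ on that part of that page. Both $\Gamma_0^\tau$ and $\partial_\tau\Gamma_0^\tau$ are bounded. So each of the $3q^2$ blocks has squared variation $O(q^{-3}\mathfrak m)$.

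- The field $\Gamma_1^\tau$ is supported on an $O(q^{-2})$ fraction of $Q$, next to its two ends. In block $r$, it and its $\tau$-derivative are $O(\omega_{Q,r})$, where $\omega_{Q,r}=(1+r^2)^{-1}+(1+(\ell-r)^2)^{-1}$. By (4.7), the block has squared variation $O\big(q^{-1}\sum_Q\omega_{Q,r}^2\,\mu|Q|\big)$. Finally, $\sum_r\omega_{Q,r}^2=O(1)$.

*Step 4: summation.* The tiles of one depth have total mass at most $q^2$, and different addresses are active at different times. Apply (4.6) to each of the three terms at each depth. This gives
$$N(\mathcal L)=O(L\sqrt q\,\log T)=O(L^2\sqrt q\,\log q)=o(q).$$

It remains to replace $\tilde Y^t$ by its piecewise linear interpolant. On every page its second derivatives are at most $q^{O(L)}$. The replacement thus changes each $\mathcal L^t$, and also $N(\mathcal L)$, by at most $\zeta q^{O(L)}$, which is $o(1)$ for large $C$. After this change, $v^t=\tilde Y^t-Y^t$ at the vertices. ∎

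### 4.5 Accumulating the Vertical Field

*Proof of Theorem 4.1.* The density $c_2/q^2$ is a probability measure on the pages of the tiles. To sample a page from it, start at a uniform tile of depth 1. From a tile $Q$, move to each child with probability equal to the ratio of their masses, and otherwise stop.

For all but an $O(1/q)$ fraction of the cells we have $q\le s_K\le\ell-q$. On these cells, the range $0\le\tau\le3q^2$ misses only $O(1/q)$ of the integral of $w(s_K-\tau,y_K)$. By (4.3) and Lemma 4.2, the walk stops at a given non-leaf with probability $O(1/q)$.

When the walk moves to the child $(K,i)$, record the increment $u_y(s_K-\tau_i,y_K)$. Once it has stopped, record $\delta$ instead. The increments are bounded, and by the same estimates each has conditional mean $\delta+O(1/q)$. By Azuma's inequality, the walk reaches a leaf with increment sum at least $\delta L/2$, except with probability
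$$O(L/q)+e^{-\Omega(L)}=o(L^{-2}).$$
On such a leaf, $\partial_2A$ differs from this sum by $O(Lq^{-4})$. Hence $\partial_2\tilde Y^t\ge\delta L/3$ on the whole leaf at the time $t$ equal to its address.

Orient the vertical edges of the tiles upward. Such an edge carries probability $c_e\zeta^2/q^2$. By Lemma 4.3 and Markov's inequality, all of them outside a set of probability $o(L^{-2})$ satisfy
$$\max_t\nabla_eY^t\ge\zeta\delta L/4.\tag{4.9}$$

Next, round every conductance at every time up to a multiple of $1/M$, where $M=q^{C'L}$. This preserves monotonicity. All conductances are at least $q^{-O(L)}$, so each $Y^t$ moves by at most $q^{O(L)}/M$ in norm. For a large integer constant $C'$, Lemma 4.3 and hence (4.9) remain valid.

Split each edge into a static edge with its final conductance and parallel switches of conductance $1/M$, listed in order of removal. The initial energy is at most $3q^2$, as the potential $x_1$ shows. So the effective conductance is at most $3/q^2\le1$, and normalizing divides the potentials by at most $2q$.

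Let $W$ be the set of vertical tile edges that satisfy (4.9). On all vertical tile edges, using the unrounded conductances, set
$$z_e=c_e\,\zeta\delta L/(16q),$$
and set $z_e=0$ elsewhere. For any vertex function $v$, (4.5) shows that $\sum_ez_e\nabla_ev$ is a multiple of $\int_\Lambda\partial_2v$. This integral is zero because the top and bottom of the base page are identified. Thus $z$ is a circulation.

Property 2 follows from (4.9). The energy of $z$ on a set of vertical tile edges is $\Theta(L^2)$ times its probability, which gives property 1. Loops at the terminals lie outside $W$ and are discarded. All sizes are $q^{O(L)}=L^{O(L)}$. ∎

## 5 Results

### 5.1 From Switches to Sensors

We turn a switched network into an instance where lazy greedy selects the switches in order. Between selections, it examines the edges carrying most of the energy at exactly the moments when their flows are predicted correctly.

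**Theorem 5.1.** *Fix $0<\varepsilon<1/3$. For every sufficiently large $m$ there are a connected simple graph with $m$ edges and a circulation $f$ such that:*

1. *lazy greedy with any $k\le(1/3-\varepsilon)m$ has $F(S_{\rm lazy})=O_\varepsilon\big((\log\log m/\log m)^2\big)\,\|f\|^2$;*
2. *plain greedy with any $k\ge\varepsilon m$ has $F(S_{\rm greedy})\ge(1-\varepsilon)\|f\|^2$;*
3. *some set of at most $(1/3+\varepsilon)m$ sensors recovers every circulation exactly.*

*Proof.* Take the network of Theorem 4.1, with effective conductance $\gamma\le1$, and write $\mathrm{poly}$ for $L^{O(L)}$. In a weighted network, the prediction is the circulation of least energy that matches the readings. Replacing an edge by a sensor-free two-terminal graph of the same conductance changes neither the predicted voltages nor the effective resistances outside that graph.

*Step 1: the source.* Add two edges between the terminals: an edge $e_0$ of conductance 1, and a static edge whose conductance is a power of two in $[\gamma,2\gamma]$. Send flow $3\sqrt\gamma$ around the cycle they form. Its energy is at most 18.

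When $e_0,\dots,e_j$ are measured, the prediction returns this current through a conductance of at most $3\gamma$. The terminal voltage is therefore at least $\gamma^{-1/2}$. For a suitable direction of the flow, the predicted potential is $U^j$ times a factor of at least 1.

*Step 2: the switches.* Let $\kappa=1/\mathrm{poly}$ be small enough for the estimates below, and put
$$\kappa_j=\kappa\Big(2-\frac j{n+1}\Big),\qquad 0\le j\le n+1.$$
Replace switch $j$ by a path of $M$ unit edges. Give this path a flow whose magnitude makes its initial keys equal to $\kappa_j$, and return that flow along the parallel static edge. By (3.2) the magnitude is at most $\sqrt{2\kappa}$. For $j=1,2,\dots$ in turn, choose its sign opposite to that of the flow predicted on the path from $e_0$ and the earlier switches. If this prediction is zero, either sign will do.

These flows have total energy at most $\kappa\cdot\mathrm{poly}$. Let $f^0$ be their sum with the flow of Step 1, so that $f^0$ has energy at most 19. The true flow will be $f^0+z$. It has the same readings as $f^0$ on $e_0$ and the switches.

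For $e\in W$, let $P_e$ be the predicted voltage across $e$ once $e_0$ and the first $j(e)$ switches are measured. Prediction is linear and does not increase energy, so
$$\mathrm{poly}\ \ge\ P_e\ \ge\ 2z_e/c_e-\sqrt{\kappa\cdot\mathrm{poly}}\ \ge\ \tfrac32\,z_e/c_e .$$

*Step 3: hiding $z$.* Let $e\in W$, and let $R_e$ be the effective resistance between its ends in the whole network. Suppose that a path of $\ell$ unit edges supplies part of the conductance of $e$ and carries flow $P_e/\ell$. By (3.2), its edges have initial key $P_e^2/(\ell-R_e)$. The values of $\ell$ with
$$\kappa_{j(e)+1}<P_e^2/(\ell-R_e)<\kappa_{j(e)}$$
form an interval of length at least $P_e^2/(4\kappa(n+1))>1$. Choose an integer $\ell_e$ in it. Then $2\le\ell_e\le\mathrm{poly}$.

Split off from $e$ exactly $\lfloor z_e\ell_e/P_e\rfloor$ such *hidden paths*. They use at most two thirds of its conductance. They carry all of $z_e$ except for a remainder below $P_e/\ell_e\le2\kappa/P_e$. What is left of $e$ stays static and carries this remainder together with $f^0_e$. By property 1 of Theorem 4.1, the static edges now carry total energy $O(1)$.

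*Step 4: the static edges.* Let $\theta>0$ be a parameter. A static edge has conductance $p/p'$ for integers $p,p'\le\mathrm{poly}$. Replace it by $p'r$ stages in series, each made of $2pr$ parallel two-edge paths, and divide its flow evenly. This preserves its conductance and its energy $\eta$, and uses $4pp'r^2$ edges.

Each new edge lies on a 4-cycle, so its key is at most $\eta/(pp'r^2)$. Take the least integer $r\ge1$ that makes this bound smaller than $\theta$. The replacement then has at most $4pp'+16\eta/\theta$ edges.

The resulting *core* is a simple unweighted graph with $m_0\le\mathrm{poly}+C_1/\theta$ edges, for an absolute constant $C_1$. Put
$$\beta=\varepsilon/\ln(2/\varepsilon),\qquad\theta=2C_1/(\beta m).$$
Choose $L=\Theta(\log m/\log\log m)$ so that all the $\mathrm{poly}$ bounds above, including $1/\kappa$, are at most $\sqrt m$. For large $m$ we get $m_0\le\beta m$ and $\theta<\kappa$.

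Attach $\lfloor(m-m_0)/3\rfloor$ decoys of value $\theta$, and at most two pendant edges of flow 0. The decoys have total energy $\eta_0=O(1/\beta)$. Distributing a current over parallel parts cannot take less energy than it did in the original edge. Hence $\|f\|^2$ is at least the energy of $f^0+z$, which is $\Omega(L^2)$.

*Step 5: the lazy run.* The largest initial key is that of $e_0$, which is at least $9\gamma>\kappa_0$. Next come the hidden paths with $j(e)=0$, then switch 1, then the hidden paths with $j(e)=1$, and so on. After all of these come the decoys, and then everything else.

Lazy greedy selects $e_0$ and works down this list. When it reaches a hidden path, exactly $e_0$ and the first $j(e)$ switches are measured. The predicted flow on the path is $P_e/\ell_e$, which is its true flow, so its keys become 0.

When it reaches switch $j$, the choice of sign ensures that the residual is at least as large in magnitude as it was initially. The resistance in (3.2) has not decreased either. The benefit is therefore at least $\kappa_j$, and one edge of the switch is selected. Its other edges become bridges and get key 0.

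At the end of this phase the error removed is at most 19, since $f^0$ agrees with all readings. Lazy greedy then selects one edge from each decoy before it examines any other edge. There are at least $(1/3-\varepsilon)m$ decoys, so $F(S_{\rm lazy})\le19+\eta_0=O_\varepsilon(1)$. This proves claim 1.

*Step 6: the other claims.* If the current error is $\eta$, then some core edge has benefit at least $(\eta-\eta_0)/m_0$ by (3.2). After $k\ge\varepsilon m$ steps, plain greedy therefore has error at most
$$\eta_0+e^{-\varepsilon/\beta}\|f\|^2\le\varepsilon\|f\|^2 .$$
Finally, the edges outside a spanning tree determine every circulation, and there are at most $m_0+m/3\le(1/3+\varepsilon)m$ of them. ∎

### 5.2 The Price of Lazy Evaluation

**Corollary 5.2.** *There are constants $c,C>0$ such that, for all large $m$ and all $2\le k\le m/4$,*
$$c\left(\frac mk+\Big(\frac{\log m}{\log\log m}\Big)^2\right)\le\rho(m,k)\le C\left(\frac mk+\log^2m\right).$$
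*The same bounds hold if plain greedy is replaced by the optimal placement in Definition 1.*

*Proof.* The upper bound follows from Theorem 3.3, since no placement removes more than $\|f\|^2$. Proposition 3.1 gives the term $m/k$, which dominates when $k<\sqrt m$. For $k\ge\sqrt m$, apply Theorem 5.1 with $4k$ edges and $\varepsilon=1/12$, and pad the graph with pendant edges of flow 0. ∎

## 6 Conclusion and Open Questions

For conserved flows and vanishing regularization, lazy evaluation keeps the $\Omega(k/m)$ guarantee of plain greedy as long as $k\le m/\log^2m$. At budgets such as 10% of the edges it can fall below random placement by an unbounded factor. The worst-case loss there is $(\log m)^{2-o(1)}$.

A gap of $(\log\log m)^2$ remains, because each round of the construction enlarges the network by a power of $L$. The examples of Theorem 5.1 are also extremely large and have unbounded degree, so they say nothing about the road networks tested in [1]. The price of lazy evaluation at linear budgets on planar networks remains open.
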